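\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{Sharp Diminishing Marginal Utility of Tokens in D2D-enabled Cellular Networks with Correlated Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a user equipment (UE) that earns tokens by serving device-to-device (D2D) requests and spends them on $N$ types of traffic, with discount factor $\beta$. For independent traffic, Yuan et al.\ proved that the marginal utility of a token does not increase with the token holding. In this paper, we determine how fast it must decrease under an arbitrary traffic process. Each additional token lowers the marginal utility by at least an explicit fraction of order $(1-\beta)^{N+1}$, and this fraction is the best possible under a mild patience condition. For $j$ additional tokens, we find exactly the best factor depending only on $\beta$, $N$ and $j$. It lies between $\beta^{j/(N+1)}$ and $e\beta^{(j-N)/(N+1)}$. The bounds hold at every step of value iteration and do not depend on the benefits, the cost or the token cap.
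\end{abstract}

\section{Introduction}
D2D communication lets nearby UEs exchange data without passing through the base station. Since the serving UE bears the cost of the transmission, some incentive is needed. A token system provides one: a UE is paid one token for each service it gives, and pays one for each service it receives. All of its decisions are then governed by the marginal utility of a token.

Several works have studied this quantity. In \cite{xu,kash}, threshold strategies are shown to be optimal when there is a single kind of service. In \cite{mastronarde}, relaying strategies are learned online. Yuan et al.\ \cite{yuan} introduced $N$ traffic types with different benefits, drawn independently in each slot. Writing $D^n_k$ for the utility of the $k$th token after $n$ steps of value iteration, their main theorem is
\begin{equation}\label{old}
D^n_{k+1}\le D^n_k .
\end{equation}
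They deduce that the optimal policy has monotone thresholds, and remark without proof that the threshold structure persists for dependent traffic.

Inequalities like (\ref{old}) are known in related models. They are proved for stock rationing in \cite{ha}, and for Markov-modulated demand in \cite{gayon,ozkan}. The recursion behind them goes back to \cite{dlr}, and has recently been used for multiple stopping \cite{ano} and for trading with storage \cite{stars}. However, these concavity results give the sign of $D_k-D_{k+1}$ and not its size. Geometric estimates appear in \cite{xu} for one benefit and independent slots. We know of no earlier sharp estimate for correlated traffic.

In this paper, we strengthen (\ref{old}) for every traffic process. Theorem~\ref{one} gives $D^n_k\ge(1+\eta)D^n_{k+1}$ with $\eta>0$ in closed form. The constant is optimal under condition (\ref{cond}), which holds for all sufficiently patient UEs. Theorem~\ref{many} gives $D^n_{k+j}\le\Phi_{N+1}(j)D^n_k$, and identifies the best such factor that depends only on $\beta$, $N$ and $j$. For comparison, Theorem~\ref{iid} gives the best constants in the independent model of \cite{yuan}. The smallest relative decrease has order $1-\beta$ for independent traffic, but order $(1-\beta)^{N+1}$ for correlated traffic.

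Section II describes the system, and Section III formulates the Markov decision process (MDP). Section IV contains the results and their proofs. Section V evaluates the constants, and Section VI concludes.

\section{System Model}
\subsection{Network Model}
Time is slotted. In each slot the UE is either idle (type $s_0$) or busy with traffic of one of the types $s_1,\dots,s_N$, where $N\ge1$. Receiving type $s_i$ in D2D mode brings the benefit $b_i$, with $0<b_1<\dots<b_N$. Cellular mode brings utility $0$.

The traffic is driven by an \emph{environment}, which is a Markov chain on a countable set $\Omega$ with transition matrix $Q$. The UE observes this chain and does not influence it. Each state $\omega$ has a type $s(\omega)$. Since $\omega$ may record the whole traffic history, every traffic process is covered, stationary or not.

\subsection{Token System}
The UE holds at most $K\ge2$ tokens. A busy UE may try to buy D2D service for one token. An idle UE may try to earn one token by providing service at cost $c>0$. We call $b_1,\dots,b_N,c$ the \emph{prices}.

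An attempt in state $\omega$ succeeds with probability $r(\omega)$. We fix $p,q\in(0,1)$ such that $r(\omega)\le p$ in idle states and $r(\omega)\le q$ in busy states.

The \emph{independent model} of \cite{yuan} is the following special case. The states are the types, $Q(\omega,s_i)=\sigma_i>0$ for all $\omega$, and $r$ equals $p$ when idle and $q$ when busy.

\section{Problem Formulation}
\subsection{State and Action Spaces}
The state of the MDP is $(\omega,k)$, where $k\in\{0,\dots,K\}$ is the token holding. The action is whether to attempt a trade. No purchase is possible at $k=0$, and no earning at $k=K$.

\subsection{Transition Probability and Reward}
A successful purchase lowers $k$ by one and yields $b_i$. A successful service raises $k$ by one and yields $-c$. Otherwise $k$ is unchanged and the reward is $0$. Given the state and the action, the next environment state has law $Q(\omega,\cdot)$, independently of the outcome of the attempt.

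\subsection{Optimization Problem Formulation}
The UE maximizes its expected total reward, discounted by $\beta\in(0,1)$. Value iteration starts from $V^0=0$. For $1\le k\le K$, put
\begin{align*}
D^n_k(\omega)&=V^n(\omega,k)-V^n(\omega,k-1),\\
x^n_k(\omega)&=\beta\textstyle\sum_{\omega'}Q(\omega,\omega')D^n_k(\omega').
\end{align*}
With the conventions $x_0=\infty$ and $x_{K+1}=0$, the iteration is
\begin{multline}\label{bellman}
V^{n+1}(\omega,k)=\beta\textstyle\sum_{\omega'}Q(\omega,\omega')V^n(\omega',k)\\
+r(\omega)\cdot\begin{cases}(b_i-x^n_k(\omega))^+&s(\omega)=s_i,\ i\ge1,\\
(x^n_{k+1}(\omega)-c)^+&s(\omega)=s_0.\end{cases}
\end{multline}
The Bellman operator is a $\beta$-contraction in the supremum norm, and $V^n$ converges to its fixed point, the optimal utility $V^*$ \cite{puterman}. For finite $\Omega$, it follows that $V^*$ is continuous in $r$ and in the prices. Below, ``every $n$'' includes $n=*$, which is obtained by taking limits.

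\section{Optimal Policy for a Single UE}
In this section, we first write (\ref{bellman}) as a recursion on marginal utilities. We then prove the bounds and apply them to the policy. For $r\in(0,1]$, define
\begin{equation}\label{const}
\rho_r=\frac{\beta r}{1-\beta+\beta r},\qquad
\kappa_r=\frac{(1-r)(1-\beta)}{1-\beta+\beta r}.
\end{equation}
Note that $1-\kappa_r=\rho_r/\beta=r+(1-r)\rho_r$.

Call $x\in\mathbb R^K$ \emph{ordered} if $x_1\ge\dots\ge x_K\ge0$. Given a price $P$, insert it into an ordered $x$ to obtain a nonincreasing list of length $K+1$. Let $S_Px$ be this list without its last entry, and $E_Px$ the list without its first entry. In terms of medians,
\begin{align*}
(S_Px)_k&=\med(x_{k-1},P,x_k),\\
(E_Px)_k&=\med(x_k,P,x_{k+1}).
\end{align*}
Both maps are continuous and monotone, and $E_Px\le x\le S_Px$. Let $I_\omega=S_{b_i}$ if $s(\omega)=s_i$ with $i\ge1$, and $I_\omega=E_c$ if $\omega$ is idle. The following lemma is the classical recursion of \cite{dlr} in our setting; see also \cite{ano,stars}.

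\begin{lemma}\label{rec}
For every $n$ and $\omega$, the vectors $D^n(\omega)$ and $x^n(\omega)$ are ordered, $x^n_1(\omega)\le\rho_qb_N$, and
\begin{equation}\label{ins}
D^{n+1}(\omega)=(1-r(\omega))\,x^n(\omega)+r(\omega)\,I_\omega x^n(\omega).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For ordered $x$, we have
\begin{align*}
x_k+(b-x_k)^+-(b-x_{k-1})^+&=(S_bx)_k,\\
x_k+(x_{k+1}-c)^+-(x_k-c)^+&=(E_cx)_k.
\end{align*}
So if $x^n$ is ordered, taking differences in (\ref{bellman}) gives (\ref{ins}), and $D^{n+1}$ and $x^{n+1}$ are ordered. If $x^n_1\le\rho_qb_N$ in all states, then (\ref{ins}) gives $D_1^{n+1}\le(q+(1-q)\rho_q)b_N=\rho_qb_N/\beta$. The lemma follows by induction from $x^0=0$.
\end{IEEEproof}

\subsection{One Additional Token}
We use the condition
\begin{equation}\label{cond}
\max\{\kappa_p,\kappa_q\}\le q.
\end{equation}
Since $\kappa_r\le(1-\beta)/r$, it holds whenever $1-\beta\le q\min\{p,q\}$. As $p$ and $q$ are only upper bounds, we can always meet (\ref{cond}) by raising them to at least $\sqrt{1-\beta}$. Hence the next theorem strengthens (\ref{old}) in every instance.

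\begin{theorem}[Sharp diminishing marginal utility]\label{one}
Assume (\ref{cond}). For every $n$, every $\omega$ and $1\le k<K$,
\begin{equation}\label{main}
D^n_k(\omega)\ge(1+\eta)D^n_{k+1}(\omega),\quad
\eta=\frac{\kappa_p\kappa_q^N}{1-q-\kappa_q^N}.
\end{equation}
For any such $\beta,p,q$ and any $N,K,k$, no larger constant is valid for all prices and environments.
\end{theorem}
\begin{IEEEproof}
As in event-based dynamic programming \cite{koole}, we look for a convex property preserved by (\ref{ins}). Ours says that all pairs $(D_k,D_{k+1})$ lie in a certain polygonal region.

\emph{1) The region.} On $(0,1]$, define
\[
F(\lambda)=\kappa_q\lambda+1-\kappa_q,\quad
G(\lambda)=\frac{\lambda}{\kappa_p+(1-\kappa_p)\lambda}.
\]
Both are increasing, fix $1$, and exceed $\lambda$ for $\lambda<1$. Concavity of $G$ gives $G\circ F\ge F\circ G$. The map $F$ multiplies $1-\lambda$ by $\kappa_q$, and $G$ multiplies $1/\lambda-1$ by $\kappa_p$. Since $1-\rho_q=\kappa_q/(1-q)$,
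\begin{equation}\label{slope}
G(F^{N-1}(\rho_q))=1/(1+\eta).
\end{equation}

Draw a continuous piecewise linear graph $v=\psi(u)$, starting from the origin with slope $1/(1+\eta)$. When it meets a line $u=b_i$ with $i<N$, apply $F^{-1}$ to the slope. When it meets the line $v=c$, apply $G^{-1}$. If two lines are met at one point, make both changes in turn and count them as two corners.

Suppose that $a$ vertical lines remain. Then the slope is at least $G(F^a(\rho_q))$ if the horizontal line remains, and at least $F^a(\rho_q)$ otherwise. This follows corner by corner from (\ref{slope}) and $G\circ F\ge F\circ G$. Thus $\psi$ is well defined and concave, with all slopes in $[\rho_q,1/(1+\eta)]$.

Let $(u_0,v_0)$ be a corner at which the slope changes from $\lambda^-$ to $\lambda^+$. By (\ref{cond}),
\begin{align*}
1-F(\rho_q)&=\frac{\kappa_q(1-\beta)}{1-\beta+\beta q}\le1-\beta,\\
\frac1{G(\rho_q)}-1&=\frac{\kappa_p(1-\beta)}{\beta q}\le\frac1\beta-1.
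\end{align*}
Hence $\lambda^-\ge\beta$. Concavity gives
\begin{equation}\label{corner}
v_0\ge\lambda^-u_0\ge\beta u_0,\quad \psi(u)\le v_0+\lambda^+(u-u_0).
\end{equation}
Let $R=\{(u,v):u\ge0,\ v\le\psi(u)\}$. This set is closed and convex, and $\beta R\subseteq R$. A point stays in $R$ when $u$ increases or $v$ decreases.

\emph{2) The induction.} We show that all consecutive pairs of $D^n(\omega)$ lie in $R$. This implies (\ref{main}), as $\psi(u)\le u/(1+\eta)$. It is true for $n=0$. If it is true for $n$, then all consecutive pairs of $x=x^n(\omega)$ lie in $\beta R$.

Let $(u,v)=(x_k,x_{k+1})$, and let $(u',v')$ be the corresponding pair of $I_\omega x$. We need $(1-r)(u,v)+r(u',v')\in R$. By convexity, it is enough to take $r=q$ in busy states and $r=p$ in idle states. There is nothing to prove if $(u',v')\in R$, and in particular if $(u',v')$ is a consecutive pair of $x$. So we may assume that it contains the inserted price.

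For type $s_N$, Lemma~\ref{rec} then gives $(u',v')=(b_N,u)$ with $u\le\rho_qb_N\le\psi(b_N)$, and we are done.

For type $s_i$ with $1\le i<N$, put $b=b_i$ and consider its corner $(b,v_0)$. By (\ref{corner}),
\[
v\le\beta\psi(u/\beta)\le\ell(u):=\beta v_0+\lambda^+(u-\beta b).
\]
The inequality $v_0\ge\lambda^-b=F(\lambda^+)b$ rearranges to
\begin{equation}\label{keyb}
(1-q)\ell(b)+qb\le v_0.
\end{equation}

Case 1: $u\ge b$ and $(u',v')=(u,b)$. The function $\psi(u)-(1-q)\beta\psi(u/\beta)$ is nondecreasing, because $\psi$ is increasing and concave. By (\ref{keyb}), it is at least $qb$ at $u=b$. Hence $(1-q)v+qb\le\psi(u)$.

Case 2: $u<b$ and $(u',v')=(b,u)$. If $u\le\beta b$, then $(b,u)\in R$ by (\ref{corner}). For $\beta b\le u\le b$, it suffices to show that
\[
(1-q)(u,\ell(u))+q(b,u)\in R.
\]
This point is affine in $u$. At $u=\beta b$, it is a convex combination of $\beta(b,v_0)\in R$ and $(b,\beta b)\in R$. At $u=b$, it lies in $R$ by (\ref{keyb}). So it lies in $R$ throughout.

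For type $s_0$, consider the corner $(u_0,c)$ and the convex function $\chi=\psi^{-1}$. By (\ref{corner}),
\[
u\ge\beta\chi(v/\beta)\ge\tilde\ell(v):=\beta u_0+(v-\beta c)/\lambda^+.
\]
The inequality $c\ge G(\lambda^+)u_0$ rearranges to
\begin{equation}\label{keyc}
(1-p)\tilde\ell(c)+pc\ge u_0.
\end{equation}

Case 3: $v\ge c$ and $(u',v')=(v,c)$. It suffices that
\[
(1-p)\beta\chi(v/\beta)+pv-\chi((1-p)v+pc)\ge0.
\]
This holds at $v=c$ by (\ref{keyc}). The left side is nondecreasing for $v\ge c$, since $\chi$ is convex and $v/\beta\ge(1-p)v+pc$.

Case 4: $v<c$ and $(u',v')=(c,v)$. As $c\le u_0$, concavity and (\ref{corner}) give $\psi(c)\ge\beta c$. This settles $v\le\beta c$. For $\beta c\le v\le c$, consider $(1-p)(\tilde\ell(v),v)+p(c,v)$. At $v=\beta c$, it is a convex combination of $\beta(u_0,c)$ and $(c,\beta c)$. At $v=c$, it lies in $R$ by (\ref{keyc}). We conclude as in Case 2.

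\emph{3) Optimality.} Fix $k$. Take $\Omega=\{0,\dots,N\}$, where state $i$ has type $s_i$, with $r(0)=p$ and $r(i)=q$ otherwise. State $N$ is absorbing. State $i<N$ moves to $i+1$ with probability $\epsilon_i>0$ and otherwise stays. Put $\beta_i=\beta(1-\epsilon_i)$. Omitting the superscript $*$, we have
\begin{equation}\label{chain}
x(i)=\beta_iD(i)+(1-\beta_i)\rho_{\epsilon_i}D(i+1).
\end{equation}
Write $\lambda_i=D_{k+1}(i)/D_k(i)$. In state $N$ we have $x_1<b_N$, so (\ref{ins}) is linear and gives $D_l(N)=\rho_q^lb_N/\beta$. Thus $\lambda_N=\rho_q$.

For $i=N-1,\dots,1$ in turn, choose $b_i=\rho_{\epsilon_i}D_k(i+1)$. From $D(i)\ge x(i)$ and (\ref{chain}), we get $x_k(i)\ge b_i$. Then (\ref{ins}) gives $D_k(i)=x_k(i)$, and (\ref{chain}) shows that both equal $b_i$. Hence $D_{k+1}(i)=(1-q)x_{k+1}(i)+qb_i$, that is,
\begin{equation}\label{exb}
1-\lambda_i=\frac{(1-q)(1-\beta_i)}{1-\beta_i+\beta_iq}\,(1-\lambda_{i+1}).
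\end{equation}
Finally, choose $c=\rho_{\epsilon_0}D_{k+1}(1)$. From $D(0)\le x(0)$ and (\ref{chain}), we get $x_{k+1}(0)\le c$. As before, $D_{k+1}(0)=x_{k+1}(0)=c$. Hence $D_k(0)=(1-p)x_k(0)+pc$, that is,
\begin{equation}\label{exc}
\frac1{\lambda_0}-1=\frac{(1-p)(1-\beta_0)}{1-\beta_0+\beta_0p}\Big(\frac1{\lambda_1}-1\Big).
\end{equation}
These prices satisfy $0<c<b_1<\dots<b_N$. As all $\epsilon_i\to0$, (\ref{exb}) and (\ref{exc}) give $1/\lambda_0-1\to\eta$.
\end{IEEEproof}

\begin{remark}
For fixed $p,q,N$ and $\beta\to1$,
\[
\eta\sim\frac{(1-p)(1-q)^{N-1}}{pq^N}(1-\beta)^{N+1}.
\]
This order is attained for \emph{any} fixed prices $c<b_1<\dots<b_N$ and any fixed $k$. Indeed, for $\beta$ near $1$ we can choose the $\epsilon_i$ in part 3 to produce these prices. Then $\rho_{\epsilon_i}$ tends to $b_i/b_{i+1}$, or to $c/b_1$ if $i=0$. So $1-\beta_i=(1-\beta)/(1-\rho_{\epsilon_i})=O(1-\beta)$, and (\ref{exb}) and (\ref{exc}) give $1/\lambda_0-1=O((1-\beta)^{N+1})$.
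\end{remark}

\subsection{Several Additional Tokens}
Over a long range of holdings, the marginal utility falls much faster than iterating (\ref{main}) suggests. To state the exact law, fix $\rho\in(0,1)$ and put $\Phi_1(j)=\rho^j$ for $j\ge0$.

For $m\ge2$, let $g_m$ be the continuous piecewise linear function on $[0,\infty)$ defined as follows. On $[0,1]$, $g_m(w)=w$. While its value lies between $\rho^{-i}$ and $\rho^{-i-1}$, where $i\ge0$, its slope is $\Phi_{m-1}(i)$. Then set
\begin{equation}\label{phi}
\Phi_m(j)=\rho^jg_m(\rho^{-j}).
\end{equation}

\begin{lemma}\label{est}
Each $g_m$ is concave, and each $\Phi_m$ is positive and nonincreasing. We have $\Phi_m(j)=1$ for $j<m$ and $\Phi_m(m)=1-(1-\rho)^m$. With $C_m=m/(m!)^{1/m}<e$,
\begin{equation}\label{two}
\rho^{j/m}\le\Phi_m(j)\le C_m\,\rho^{(j-m+1)/m}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The statements on $\Phi_1$ are clear. Assume them for $\Phi_{m-1}$. The slopes of $g_m$ are then positive and nonincreasing. So $g_m$ is concave, and $g_m(w)/w$ is positive and nonincreasing. Also $g_m(w)=w$ up to $w=\rho^{-(m-1)}$. This gives $\Phi_m(j)=1$ for $j<m$ and $\Phi_m(m)=\rho+(1-\rho)\Phi_{m-1}(m-1)$.

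Put $\alpha=1/(m-1)$. For $\rho^{-i}\le v\le\rho^{-i-1}$, (\ref{two}) for $m-1$ yields
\[
v^{-\alpha}\le\Phi_{m-1}(i)\le C_{m-1}\rho^{-1}v^{-\alpha}.
\]
For $0<v\le1$, the right side also bounds the slope $1$. Integrating the reciprocal slope, we obtain for $v\ge1$
\[
\frac{\rho\,v^{1+\alpha}}{(1+\alpha)C_{m-1}}\le g_m^{-1}(v)\le v^{1+\alpha}.
\]
Taking $v=g_m(\rho^{-j})$ and using $C_m^m=((1+\alpha)C_{m-1})^{m-1}$ gives (\ref{two}).
\end{IEEEproof}

\begin{theorem}[Sharp decay of the marginal utility]\label{many}
Let $\max\{p,q\}\le\bar r\le1$ and $\rho=\rho_{\bar r}$. For every $n$, every $\omega$ and $1\le k\le k+j\le K$,
\begin{equation}\label{decay}
D^n_{k+j}(\omega)\le\Phi_{N+1}(j)D^n_k(\omega)\le e\rho^{\frac{j-N}{N+1}}D^n_k(\omega).
\end{equation}
For $\bar r=1$, that is $\rho=\beta$, and any $N,K,k,j$, the factor $\Phi_{N+1}(j)$ is the smallest one valid for all prices, all environments and all $p,q$.
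\end{theorem}
\begin{IEEEproof}
The second inequality is Lemma~\ref{est}. List the prices as $P_1\ge\dots\ge P_{N+1}$, and let $I_1,\dots,I_{N+1}$ be the corresponding maps $S_{b_i}$ and $E_c$.

\emph{1) Removing the environment.} Let $\mathcal C$ be the smallest closed convex set of ordered vectors that contains $0$ and is invariant under all maps $y\mapsto I_l(\rho y)$. Its vectors have entries at most $P_1$, so it is compact. Moreover,
\begin{equation}\label{hull}
\mathcal C=\operatorname{conv}\Big(\{0\}\cup\textstyle\bigcup_lI_l(\rho\,\mathcal C)\Big),
\end{equation}
because the right side is a compact convex subset of $\mathcal C$ that contains $0$ and is itself invariant.

We claim that $D^n(\omega)\in(\rho/\beta)\mathcal C$. This is true for $n=0$. If it is true for $n$, then $x^n(\omega)=\rho y$ with $y\in\mathcal C$. With $r=r(\omega)$, (\ref{ins}) becomes
\[
(\beta/\rho)D^{n+1}(\omega)=(1-r)\beta\,y+(r\beta/\rho)\,I_\omega(\rho y).
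\]
The sum of the two weights increases with $r$ and equals $1$ at $r=\bar r$. Since $0\in\mathcal C$, the claim follows.

\emph{2) A maximum principle.} Call $(u,v)=(z_k,z_{k+j})$ a \emph{$j$-pair} if $z\in\mathcal C$ and $1\le k\le K-j$. For $0\le j<K$ and $\lambda\ge0$, let $h_j(\lambda)\ge0$ be the maximum of $v-\lambda u$ over all $j$-pairs.

Suppose that $j\ge1$ and $h_j(\lambda)>0$. By (\ref{hull}), the maximum is attained at some $z=I_l(\rho y)$ with $y\in\mathcal C$. The entries $z_k,\dots,z_{k+j}$ cannot be consecutive entries of $\rho y$, since this would give $h_j(\lambda)\le\rho h_j(\lambda)$. So one of them is the inserted price, and the other $j$ are consecutive entries of $\rho y$ lying between $v$ and $u$. Therefore this maximizer satisfies
\begin{equation}\label{straddle}
v\le P_l\le u,
\end{equation}
and we have
\begin{equation}\label{shrink}
h_j(\lambda)\le\rho\,h_{j-1}(\lambda).
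\end{equation}
Inequality (\ref{shrink}) is also true when $h_j(\lambda)=0$.

\emph{3) Induction on the prices.} We prove the following for $m=1,\dots,N+1$:

$(A_m)$ Every $j$-pair with $u\ge P_m$ satisfies $v\le\Phi_m(j)u$.

For $m=1$, (\ref{shrink}) gives $v\le h_j(0)\le\rho^jP_1\le\rho^ju$.

Let $m\ge2$ and assume $(A_{m-1})$. Write $f_i=\Phi_{m-1}(i)$ and $w_i=g_m^{-1}(\rho^{-i})$, so that $w_0=1$ and $w_i\ge\rho^{-i}$. On $[w_i,w_{i+1}]$ we have $g_m(w)=B_i+f_iw$, where $B_i\ge0$ by concavity. We first show that
\begin{equation}\label{support}
h_i(f_i)\le P_m\rho^iB_i\qquad(0\le i<K).
\end{equation}
For $i=0$, both sides vanish. Assume (\ref{support}) for some $i<K-1$. We may suppose that $h_{i+1}(f_{i+1})>0$. Take a maximizer satisfying (\ref{straddle}). By $(A_{m-1})$ it has $u<P_{m-1}$, so $l\ge m$ and $v\le P_m$. With $\theta=f_{i+1}/f_i\le1$, (\ref{shrink}) gives
\begin{align*}
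h_{i+1}(f_{i+1})&=(1-\theta)v+\theta(v-f_iu)\\
&\le P_m(1-\theta+\theta\rho^{i+1}B_i)\\
&=P_m(1-\rho^{i+1}f_{i+1}w_{i+1})\\
&=P_m\rho^{i+1}B_{i+1}.
\end{align*}
The last two equalities use $g_m(w_{i+1})=\rho^{-i-1}$. This proves (\ref{support}).

Given $j$, choose $i\le j$ with $\rho^{-j}\in[w_i,w_{i+1}]$. Then $\Phi_m(j)=f_i+\rho^jB_i$. For a $j$-pair with $u\ge P_m$, (\ref{shrink}) and (\ref{support}) give
\[
v\le f_iu+h_j(f_i)\le f_iu+P_m\rho^jB_i\le\Phi_m(j)u.
\]
Thus $(A_m)$ holds.

If $h_j(\Phi_{N+1}(j))$ were positive for some $j\ge1$, a maximizer satisfying (\ref{straddle}) would contradict $(A_{N+1})$. Hence it is zero, and (\ref{decay}) follows from part 1.

\emph{4) Optimality.} Let $\rho=\beta$, and for the moment allow $r\equiv1$. We choose prices $P_1>\dots>P_{N+1}$, of which the last is $c$. Let $\mathcal A_m$ be the smallest convex set that contains $0$ and is invariant under $y\mapsto I_l(\beta y)$ for $l\le m$.

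Every element of $\mathcal A_{N+1}$ is a convex combination of vectors $D^*(\omega)$ of a finite environment. Indeed, an absorbing idle state gives $0$, and disjoint unions of environments give convex combinations. Given such a combination $y$, a new state whose transition probabilities are its weights gives $I_l(\beta y)$.

For each $m$ we construct ordered vectors $z^{k,j}$, for $1\le k\le k+j\le K$, with two properties:
\begin{itemize}
\item[(a)] $z^{k,j}_k=1$ and $z^{k,j}_{k+j}=\Phi_m(j)$.
\item[(b)] By choosing $P_1,\dots,P_m$, all of them can be approximated simultaneously, to any accuracy, by positive multiples of elements of $\mathcal A_m$.
\end{itemize}
For $m=1$, applying $y\mapsto I_1(\beta y)$ to $0$ a total of $K$ times gives $P_1(1,\beta,\dots,\beta^{K-1})$. We take multiples of this vector.

Suppose that the vectors $z$ are given for $m-1$, and fix $k,j$. If $m\le N$, let $J=S_1$ and $l_i=k$. If $m=N+1$, let $J=E_1$ and $l_i=k+j-i$. In both cases $J$ inserts the number $1$. With $w_i$ and $f_i$ as in part 3, put
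\[
t_i=\min\{w_i,\beta^{-j}\},\qquad a_i=\beta^{i+1}(t_{i+1}-t_i),
\]
and define, for $0\le i<j$,
\begin{equation}\label{build}
y^0=z^{l_0,0},\qquad y^{i+1}=J(\beta y^i+a_iz^{l_i,i}).
\end{equation}

We claim that entries $l_i$ and $l_i+i$ of $y^i$ are $\beta^it_i$ and $\beta^ig_m(t_i)$. This holds for $i=0$. Suppose it holds for $i<j$. Since $g_m(t_{i+1})-g_m(t_i)=f_i(t_{i+1}-t_i)$, the same entries of the argument of $J$ are
\[
\beta^{i+1}t_{i+1}\ge1\quad\text{and}\quad\beta^{i+1}g_m(t_{i+1})\le1.
\]
By the median formulas, $J$ places these two values in positions $l_{i+1}$ and $l_{i+1}+i+1$, which proves the claim. As $t_j=\beta^{-j}$ and $l_j=k$, the vector $y^j$ satisfies (a) for $m$.

For (b), choose $P_1,\dots,P_{m-1}$, approximations $\tilde z$ of the finitely many vectors $z$, and $\delta>0$ with all $\delta\tilde z\in\mathcal A_{m-1}$. Take $P_m<\min\{\delta,P_{m-1}\}$ so small that all $\epsilon_i=a_iP_m/(\beta\delta)$ are below $1$. Run (\ref{build}) with $\tilde z$ in place of $z$ and $\beta(1-\epsilon_i)$ in place of $\beta$, and call the result $\tilde y^i$. Then $P_m\tilde y^0\in\mathcal A_m$, and
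\[
P_m\tilde y^{i+1}=I_m\big(\beta[(1-\epsilon_i)P_m\tilde y^i+\epsilon_i\delta\tilde z^{l_i,i}]\big)\in\mathcal A_m.
\]
By continuity, $\tilde y^j$ is as close to $y^j$ as we wish if we first take $\tilde z$ close to $z$ and then take $P_m$ small. This proves (b).

Now take $m=N+1$ and any $\lambda<\Phi_{N+1}(j)$. By (a) and (b), some finite environment has a state with $D^*_{k+j}>\lambda D^*_k$. By continuity, this strict inequality persists when $r\equiv p=q$ is slightly below $1$.
\end{IEEEproof}

\begin{remark}
By (\ref{two}), the worst-case decay rate per token is exactly $\beta^{1/(N+1)}$. It is determined by the number of prices, and a single rate is valid whatever their values.
\end{remark}

\subsection{Independent Traffic}
In the model of \cite{yuan}, the dependence on $N$ disappears and an elementary argument suffices. Geometric estimates of this kind are used for a single benefit in \cite{xu}.

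\begin{theorem}[Independent traffic]\label{iid}
In the independent model, let $\mu=q(1-\sigma_0)$. For every $n$, every $i\ge1$ and $1\le k<k+j\le K$,
\begin{align}
D^n_{k+j}(s_i)&\le(q+(1-q)\rho_\mu)\,\rho_\mu^{j-1}D^n_k(s_i),\label{busy}\\
D^n_{k+j}(s_0)&\le\frac{\rho_\mu^j}{1-p+p\rho_\mu}\,D^n_k(s_0).\label{idle}
\end{align}
For each $k$ and $n=*$, suitable prices give equality in (\ref{idle}). If $N\ge2$, the same is true of (\ref{busy}) with $i=1$.
\end{theorem}
\begin{IEEEproof}
Here $x^n$ does not depend on the state. The maps in (\ref{ins}) are monotone and $x^0=0$, so $x^n\le x^{n+1}$. Since $(S_bx)_{l+1}\le x_l$ and $E_cx\le x$,
\begin{equation}\label{geo}
x^n_{l+1}\le x^{n+1}_{l+1}\le\beta[(1-\mu)x^n_{l+1}+\mu x^n_l].
\end{equation}
Hence $x^n_{l+1}\le\rho_\mu x^n_l$, and in the same way $x^n_1\le\rho_\mu b_N$. Write $D=D^{n+1}$ and $x=x^n$. In busy states, (\ref{ins}) gives $D_k\ge x_k$ and $D_{k+j}\le(1-q)x_{k+j}+qx_{k+j-1}$. In the idle state, it gives $D_k\ge(1-p)x_k+px_{k+1}$ and $D_{k+j}\le x_{k+j}$. These imply (\ref{busy}) and (\ref{idle}).

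Now let $n=*$. All $x_l$ are positive, because $x_l\ge\beta\sigma_Nq\min\{x_{l-1},b_N\}$. For (\ref{idle}), take all benefits above $\rho_\mu b_N$. By the intermediate value theorem, some $c\in(0,b_N)$ satisfies $c=x_{k+1}$. For (\ref{busy}), take $c>b_N$ and $b_2>\rho_\mu b_N$. Likewise, some $b_1\in(0,b_2)$ satisfies $b_1=x_k$.

In both cases, $c\ge x_{k+1}$ and all benefits are at least $x_k$. So (\ref{geo}) is an equality for $l\ge k$. By the median formulas, the above bounds on $D_k$ and $D_{k+j}$ are equalities in the state concerned.
\end{IEEEproof}

\subsection{Consequences for the Thresholds}
Inequalities (\ref{main}) and (\ref{decay}) are linear, so they also hold for $x^*(\omega)$. The first consequence extends \cite[Prop.~1]{yuan} and the single-benefit result \cite[Thm.~2]{xu}.

\begin{proposition}[Strict threshold structure]
Let $r(\omega)>0$. In state $\omega$, every optimal stationary policy is a threshold rule in $k$, and at most one holding has two optimal actions.
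\end{proposition}
\begin{IEEEproof}
By (\ref{bellman}), the optimal action is determined by the sign of $b_i-x^*_k(\omega)$ or of $x^*_{k+1}(\omega)-c$. Apply Theorem~\ref{one}, raising $p$ and $q$ if necessary. It shows that $x^*_k(\omega)$ decreases strictly while it is positive. So it equals a given price at most once.
\end{IEEEproof}

Let $K_{th}(b)=\min\{k\ge1:x^*_k(\omega)<b\}$. This is the D2D threshold for benefit $b$ in any state with transition law $Q(\omega,\cdot)$. Its monotonicity in $b$ is \cite[Prop.~2]{yuan}. We can now also bound the distance between two thresholds.

\begin{proposition}[Spacing]
For $0<b<b'$ and $\rho=\rho_{\max\{p,q\}}$,
\[
0\le K_{th}(b)-K_{th}(b')<(N+1)\Big(1+\frac{1+\ln(b'/b)}{\ln(1/\rho)}\Big).
\]
\end{proposition}
\begin{IEEEproof}
The first inequality is clear. Suppose that the difference is $j+1\ge1$, and put $k=K_{th}(b')$. Then (\ref{decay}) gives $b\le x^*_{k+j}<e\rho^{(j-N)/(N+1)}b'$. Taking logarithms gives the result.
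\end{IEEEproof}

\section{Numerical Examples}
In this section, we evaluate the formulas directly. Table~\ref{tab} uses the two settings simulated in \cite{yuan}, both of which satisfy (\ref{cond}). It lists the infimum of $D_k/D_{k+1}-1$ over all prices, given by Theorem~\ref{iid} for independent traffic and by Theorem~\ref{one} for arbitrary traffic. Inequality (\ref{old}) gives only the lower bound $0$. Since both columns are sharp, the gap between them is a real effect of the traffic process.

\begin{table}[h]
\centering
\caption{Smallest relative decrease per token, $\beta=0.99$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & $p=q$ & Independent traffic & Arbitrary traffic\\
\hline
4 & 0.5 & $1.25\times10^{-2}$ $(\sigma_0=0.2)$ & $1.90\times10^{-10}$\\
\hline
2 & 0.8 & $3.56\times10^{-3}$ $(\sigma_0=0.3)$ & $7.75\times10^{-8}$\\
\hline
\end{tabular}
\end{table}

To illustrate Theorem~\ref{many}, take $\rho=\beta=1/2$ and $j=1,2,3,4$. The optimal factors are $1,\frac34,\frac9{16},\frac{13}{32}$ for $N=1$, and $1,1,\frac78,\frac{47}{64}$ for $N=2$.

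\section{Conclusion}
In this paper, the diminishing marginal utility theorem of \cite{yuan} is given sharp quantitative forms, valid for arbitrary traffic processes. Two questions remain open. One is the best one-token constant when (\ref{cond}) fails, where our bound holds with enlarged $p$ and $q$ but need not be optimal. The other is the best $j$-token factor for $j\ge2$ when $p$ and $q$ are fixed below $1$.

\end{document}
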